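\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\er}{\widehat{\mathcal{R}}_S}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\xcal}{\mathcal{X}}
\newcommand{\ycal}{\mathcal{Y}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\dcal}{\mathcal{D}}
\newcommand{\vcal}{\mathcal{V}}
\newcommand{\mf}{\mathfrak{m}}
\newcommand{\tL}{\widetilde{\Lambda}}

\title{From Expected to Half-Sample Dynamics:\\ Observable and Sharp Generalization Bounds\\ along Heavy-Tailed Trajectories}
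\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest generalization gap along the trajectory of a gradient flow perturbed by $\alpha$-stable noise. Dupuis and Viallard bounded it without mutual information terms, at order $e^{MT}\sqrt{\log(n)/n}$ for an $M$-smooth loss, a horizon $T$ and $n$ examples. We prove a high-probability bound in terms of two quantities read from a single run: the metric entropy of the trajectory and the accumulated variance of the per-example gradients. It holds for every $\alpha\in(0,2]$ and every non-degenerate strictly stable noise, including anisotropic and totally skewed ones. It needs no convexity, dissipativity or fractal regularity. At confidence $1-\zeta$, it gives the rate $\sqrt{\log(T/\zeta)/n}+\sqrt T/n$ for the losses of our class with polynomially bounded gradients, and we show that this rate is optimal there up to a constant factor. For $T=o(n)$ we also identify the gap itself, problem by problem: under a suitable coupling it agrees, up to $\mathcal O(\log(n)/n)$, with the gap along an expected trajectory that is independent of the data.
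\end{abstract}

\section{Introduction}

A learning task consists of a distribution $\mu_z$ on a data space $\mathcal Z$ and a loss $\ell:\R^d\times\mathcal Z\to\R$. The aim is to make the population risk small, but the learner only sees a sample $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ and works with the empirical risk. These two risks and the generalization gap are
\[
\risk(w):=\E_{z\sim\mu_z}\ell(w,z),\qquad \er(w):=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad G_S:=\risk-\er .
\]
The noise of Stochastic Gradient Descent is often heavy-tailed \cite{SSG}. This has led to the model
\begin{equation}\label{eq:emp}
dW_t=-\nabla\er(W_t)\,dt+dL^\alpha_t ,
\end{equation}
in which $L^\alpha$ is an $\alpha$-stable L\'evy process. We are interested in $\sup_{t\le T}|G_S(W_t)|$, which controls every data-dependent stopping rule at once.

The first bounds on this quantity combined a fractal dimension with a mutual information term \cite{SSDE}. Dupuis and Viallard \cite{DV} removed the latter by comparing \eqref{eq:emp} with the \emph{expected dynamics}, whose drift is $-\nabla\risk$. Informally, their main theorem \cite[Th.~4]{DV} says that, with probability $1-\zeta$ and for $n$ above an unspecified threshold,
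\begin{equation}\label{eq:DV}
\sup_{t\le T}G_S(W_t)\lesssim e^{MT}\sqrt{\frac{\gamma\log n+\log(1/\zeta)}{n}} ,
\end{equation}
where $\gamma$ is the fractal dimension of the expected trajectory. The bound becomes vacuous at times of order $\log n$.

Later works obtain a better dependence on $T$ in narrower settings. For Brownian noise and bounded losses, \cite{DVDS} bounds the supremum, averaged over the noise, at orders $\sqrt{T/n}$ and $n^{-1/2}+T/n$. For rotation-invariant noise with $\alpha\in(1,2)$, \cite{DS} obtains the order $\sqrt{T/n}$ for the last point, again averaged over the noise, and \cite{DG} proves R\'enyi privacy of that point. In the pure-jump case, these two results depend on $d$ and on a regularity radius that is not quantified. Random set stability \cite{Tuci} gives trajectory bounds in expectation, of the order of the cube root of a stability parameter. The rate $\sqrt T/n$ is known for the last point under Gaussian noise \cite{Mou,Luo}. Time-uniform bounds for the last point exist under dissipativity \cite{Raj}, which we do not assume.

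Our main result (Theorem~\ref{th:main}) has the following informal shape. With probability $1-\zeta$ over the data and the noise,
\begin{equation}\label{eq:informal}
\sup_{t\le T}|G_S(W_t)|\lesssim\frac{\dcal+\sqrt{\log(T/\zeta)}}{\sqrt n}+\frac1n\Big(\int_0^Tv_S(W_t)\,dt\Big)^{1/2}.
\end{equation}
Here $\dcal$ is an entropy integral of the \emph{empirical} trajectory and $v_S$ is the empirical variance of the gradients. The spectral measure of the noise is arbitrary, provided it is non-degenerate. In the setting of \cite{DV}, the right-hand side is $\mathcal O(\sqrt{\log(T/\zeta)/n}+\sqrt T/n)$. Thus both $e^{MT}$ and $\log n$ disappear from \eqref{eq:DV}, and the useful horizon grows from $\log n$ to $n^2$. Section~\ref{sec:tight} gives an instance-wise description of the gap for $T=o(n)$, and a lower bound with no logarithmic loss.

The proof has two ingredients, both with antecedents. First, we steer one trajectory toward another by changing the lengths of finitely many jumps. Perturbing jumps goes back to Bismut \cite{Bismut}. Paying for a control by a change of measure is the principle behind asymptotic couplings \cite{HMS}, Harnack inequalities \cite{WW} and privacy amplification by iteration \cite{FMTT}. Our control is built from randomized Kaczmarz projections \cite{SV}. Second, we compare the run with runs on half of the data. Subsample priors and gradient variance terms appear, for Gaussian noise, in \cite{Negrea,Luo}. We use two complementary halves simultaneously and average over the split. This bounds an information density in the sense of \cite{Dwork}, with a purely additive cost for the confidence. The proofs are in the appendices.

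\section{Setting and Notations}

The letters $C,c$ denote positive absolute constants, and $C_\alpha,c_\alpha$ positive constants depending only on $\alpha$. Their values may change from line to line. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable.

\subsection{Learning Dynamics}

The process $L^\alpha$ is strictly $\alpha$-stable in $\R^d$, with $\alpha\in(0,2]$ and c\`adl\`ag paths. The initial point is $W_0=Z_0$, and $S$, $Z_0$, $L^\alpha$ are independent. The trajectory is $\wcal:=\{W_t:0\le t\le T\}$. The loss is jointly measurable, differentiable in $w$ and integrable in $z$.

\begin{assumption}\label{as:smooth}
There are $M,L>0$ such that, for all $w,w',z,z'$,
\[
\|\nabla\ell(w,z)-\nabla\ell(w',z)\|\le M\|w-w'\|,\qquad \|\nabla\ell(w,z)-\nabla\ell(w,z')\|\le 2L .
\]
\end{assumption}

This is weaker than the assumption of \cite{DV} that $\ell$ is $M$-smooth and $L$-Lipschitz. For example, it allows weight decay.

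\begin{assumption}\label{as:sg}
There is $\sigma>0$ such that $\E_z\, e^{x(\ell(w,z)-\risk(w))}\le e^{\sigma^2x^2/2}$ for all $w\in\R^d$ and $x\in\R$.
\end{assumption}

Throughout, we fix an integer $K\ge 8MT$ and cut $[0,T]$ into $K$ blocks of length
\[
h:=T/K\le 1/(8M).
\]
For $T\ge1/M$, the choice $K=\lceil 8MT\rceil$ makes $h$ of order $1/M$.

\subsection{Heavy-tailed Properties}

\begin{assumption}[Non-degeneracy]\label{as:noise}
For some $\lambda>0$, one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item $\alpha<2$ and the L\'evy measure, written $\alpha r^{-1-\alpha}dr\,\nu(d\theta)$ in polar coordinates, satisfies $\int\theta\theta^\top\nu(d\theta)\succeq\lambda I_d$.
\item $\alpha<2$ and $\E e^{i\langle x,L_t^\alpha\rangle}=e^{-\lambda t\|x\|^\alpha}$.
\item $\alpha=2$ and $\mathrm{Cov}(L_1^\alpha)\succeq\lambda I_d$.
\end{enumerate}
We set $s:=(\lambda h)^{1/\alpha}$, the scale of the noise over one block.
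\end{assumption}

Every stable law that is not carried by an affine hyperplane satisfies (a) or (c), and non-degeneracy is also the convention of \cite{DV}. Case (b) is listed separately because it gives a better $\lambda$ than (a). For the standard rotation-invariant noise, and for noise with i.i.d.\ coordinates of any skewness, $\lambda$ does not depend on $d$.

The next theorem is the property of the noise on which our analysis rests. It says that a finite-dimensional part of the noise can be shifted so as to cancel most of a displacement $u$, and that this shift is hard to detect when $\|u\|\ll s$.

\begin{theorem}[Steering stable noise]\label{th:steer}
Under Assumption~\ref{as:noise}, the noise on $[0,h]$ can be realized as
\[
L^\alpha_t=L^\circ_t+A_t\xi .
\]
Here the random \emph{environment} $\ecal=(m,L^\circ,A,B)$ consists of an integer $m$, c\`adl\`ag paths $L^\circ$ in $\R^d$ and $A$ in $\R^{d\times m}$ that start at $0$, and a matrix $B\in\R^{m\times d}$. Given $\ecal$, the vector $\xi\in\R^m$ has i.i.d.\ coordinates of a fixed law, with joint density $f$. Moreover:
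\begin{enumerate}[label=(\roman*)]
\item $\Pi_t:=I_d-A_tB$ satisfies $\|\Pi_t\|\le1$ for $t\le h$, and $\|\Pi_h\|\le1/4$.
\item For $u\in\R^d$, let $\Lambda(u):=\log\big(f(\xi)/f(\xi+Bu)\big)\in(-\infty,\infty]$. Then, for all $p\ge2$,
\[
\big\|\min(1,|\Lambda(u)|)\big\|_{L^p}\le C_\alpha\,p^{5/2+2/\alpha}\,\|u\|/s .
\]
\end{enumerate}
\end{theorem}

\section{From Statistical to Observable Information}\label{sec:main}

For $\alpha<2$, a path of \eqref{eq:emp} reveals its jumps, hence the noise, hence the drift along the path. Its mutual information with $S$ can therefore be infinite. We record a coarser object instead.

Build the noise from independent copies $(\ecal_k,\xi_k)_{0\le k<K}$ of the pair in Theorem~\ref{th:steer}, one for each block. The \emph{transcript} of the run is
\[
\Xi:=\big(Z_0,(\ecal_k,y_k)_{k<K}\big),\qquad y_k:=\xi_k+B_kW_{kh}.
\]
For any $M$-Lipschitz drift $b$, the \emph{replay} $X^b$ is the function of $\Xi$ defined by $X^b_0=Z_0$ and
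\begin{equation}\label{eq:replay}
X^b_{kh+t}=\Pi_{k,t}X^b_{kh}+L^\circ_{k,t}+A_{k,t}y_k+\int_0^tb(X^b_{kh+u})\,du,\qquad 0\le t\le h .
\end{equation}
Picard iteration gives a unique c\`adl\`ag solution, depending measurably on the inputs. Substituting the definition of $y_k$ shows that $W=X^{b_S}$, where $b_S:=-\nabla\er$.

Let $\mf$ be the measure on transcripts under which $Z_0$ and the environments have their true law and each $y_k$ has Lebesgue measure. Given $S$, $Z_0$, the environments and $y_0,\dots,y_{k-1}$, the vector $y_k$ is a known translate of $\xi_k$. So the density of $\Xi$ given $S$, with respect to $\mf$, is $\rho_S:=\rho_{b_S}$, where
\begin{equation}\label{eq:density}
\rho_b(\Xi):=\prod_{k<K}f\big(y_k-B_kX^b_{kh}\big).
\end{equation}
For the same reason, every $\rho_b$ is a probability density, under which $X^b$ solves the stochastic equation with drift $b$. Our prior is the data-independent density
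\[
\pi:=\E\,\rho_{S'},\qquad S'\sim\mu_z^{\otimes\lfloor n/2\rfloor}.
\]
The quantity that will replace mutual information is
\[
\vcal:=\frac{h}{ns^2}\int_0^Tv_S(W_t)\,dt,\qquad v_S(w):=\frac1n\sum_{i=1}^n\|\nabla\ell(w,z_i)-\nabla\er(w)\|^2\le2L^2 .
\]
In this section $\zeta\in(0,1)$, and we require a polylogarithmic sample size: for a large enough $C_\alpha$,
\begin{equation}\label{eq:burn}
n\ge2\qquad\text{and}\qquad n\ge C_\alpha\,(Lh/s)^2\,\log^{6+4/\alpha}(2K/\zeta).
\end{equation}

\begin{theorem}[Information in the transcript]\label{th:info}
Under Assumptions~\ref{as:smooth} and \ref{as:noise} and condition \eqref{eq:burn}, with probability at least $1-3\zeta$,
\[
\log\frac{\rho_S(\Xi)}{\pi(\Xi)}\le C_\alpha\vcal+4\log(1/\zeta)+1 .
\]
\end{theorem}

Half-samples are useful for the following reason. The difference $\nabla\er-\nabla\risk$ may become large along a trajectory that has started to overfit. The gradient of a random half of $S$, however, is typically within $\mathcal O(L/\sqrt n)$ of $\nabla\er$ at any given time, because the run does not depend on the split.

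Let $N_\delta(\xcal)$ be the least number of sets of diameter at most $\delta$ that cover $\xcal$, and put
\[
\dcal(\xcal):=L\int_0^{\sigma/L}\sqrt{\log N_\delta(\xcal)}\,d\delta .
\]

\begin{theorem}[Main result]\label{th:main}
Under Assumptions~\ref{as:smooth}--\ref{as:noise} and condition \eqref{eq:burn}, with probability at least $1-4\zeta$,
\[
\sup_{t\le T}|G_S(W_t)|\le\frac{C\,\dcal(\wcal)}{\sqrt n}+C_\alpha(\sigma+L^2h)\sqrt{\frac{\vcal+\log(2K/\zeta)}{n}} .
\]
\end{theorem}

The transcript is only a tool of the proof: $\dcal(\wcal)$ and $\vcal$ are functions of the sample and of the observed path. If $N_\delta(\wcal)\le(D/\delta)^\gamma$ for all $\delta\le\sigma/L$, with $D\ge\sigma/L$, then $\dcal(\wcal)\le C\sigma\sqrt{\gamma\log(eDL/\sigma)}$. We thus recover a fractal bound, for the empirical trajectory and without the factor $\log n$.

To obtain a deterministic bound, fix $\kappa>0$ with $\Pb(\sup_{t\le1}\|L^\alpha_t\|>\kappa)\le1/2$.

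\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{th:main}, suppose that $\|\nabla\ell\|\le\Gamma$, and let $H:=2+2T(4\kappa L/\sigma)^\alpha+4T\Gamma L/\sigma$. With probability at least $1-5\zeta$,
\[
\sup_{t\le T}|G_S(W_t)|\le C_\alpha(\sigma+L^2h)\left(\sqrt{\frac{\log(KH/\zeta)}{n}}+\frac{L\sqrt{hT}}{(\lambda h)^{1/\alpha}\,n}\right).
\]
\end{corollary}

The setting of \cite{DV} is the case $\Gamma=L$. The parameters $\Gamma$ and $\kappa$ appear only inside a logarithm. For the two standard noises mentioned above, $\kappa$ is polynomial in $d$.

\begin{remark}[Discrete time]
Let $h$ be a multiple of a step size $\eta$, and evaluate the drift in \eqref{eq:emp} and \eqref{eq:replay} at time $\eta\lfloor t/\eta\rfloor$. On the grid, this is gradient descent with injected stable noise. Theorems~\ref{th:info} and \ref{th:main} and Corollary~\ref{cor:rate} remain valid, with the integrands in $\vcal$ and in Lemma~\ref{lem:replay} evaluated at the same times. The proofs are unchanged, because the rounded time stays in the current block.
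\end{remark}

\section{Tightness of the Bounds}\label{sec:tight}

Our first result is two-sided and applies to each individual problem. It shows that the expected dynamics of \cite{DV} remain an accurate substitute for the empirical ones as long as $T=o(n)$, provided the two noises are suitably coupled.

\begin{theorem}[Instance-wise decoupling]\label{th:couple}
Make Assumptions~\ref{as:smooth} and \ref{as:noise}. One can construct, jointly with $(S,W)$, a process $Y$ that is independent of $S$ and has the law of the solution of $dY_t=-\nabla\risk(Y_t)dt+dL^\alpha_t$, $Y_0=Z_0$, with the following property. Let $\ycal:=\{Y_t:t\le T\}$ and $\delta:=Lh/\sqrt n$. For every $\zeta\in(0,1)$, with probability at least $1-2\zeta-C_\alpha(L/s)\sqrt{hT/n}$,
\[
\sup_{t\le T}\|W_t-Y_t\|\le CLh\sqrt{\frac{\log(2K/\zeta)}n},\qquad
\sup_{t\le T}|G_S(W_t)-G_S(Y_t)|\le\frac{CL^2h}{n}\log\frac{2KN_\delta(\ycal)}{\zeta}.
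\]
\end{theorem}

For a Lipschitz loss, $\E N_\delta(\ycal)$ is at most polynomial in $n$ and $T$, by Lemma~\ref{lem:cover}. Hence, for fixed parameters and $1/M\le T=o(n)$, the processes $\sqrt n\,G_S(W_t)$ and $\sqrt n\,G_S(Y_t)$ differ by $o(1)$ in probability, uniformly on $[0,T]$. To leading order, the training error then fluctuates around the population risk exactly as a validation error would.

Our second result shows that both terms of Corollary~\ref{cor:rate} are needed.

\begin{theorem}[Lower bound]\label{th:lower}
Let $\alpha\in(0,2]$, let $T\ge C_\alpha$ be an integer, $\zeta\in(0,1/2]$ and $n\ge\log(T/\zeta)$. Let $d=\lfloor T/2\rfloor+1$, and let the noise have independent coordinates with characteristic exponent $|x|^\alpha$. There are a loss, a data distribution and an initialization satisfying Assumptions~\ref{as:smooth} and \ref{as:sg}, with $L,M\le C$, $\sigma=1$ and $\|\nabla\ell\|\le(T/\zeta)^{C_\alpha}$, such that with probability at least $\zeta$,
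\[
\sup_{t\le T}|G_S(W_t)|\ge c_\alpha\left(\sqrt{\frac{\log(T/\zeta)}n}+\frac{\sqrt T}{n}\right).
\]
\end{theorem}

On this class, $\log(KH/\zeta)\le C_\alpha\log(T/\zeta)$. The upper and lower bounds therefore agree up to a factor depending only on $\alpha$, jointly in $n$, $T$ and $\zeta$, whenever \eqref{eq:burn} holds. The gradient of the example has a data-independent part of polynomial size. We do not claim that the term $\sqrt T/n$ is necessary when $\Gamma$ is held constant.

The proof also shows that, for $\zeta=1/2$, we have $G_S(W_T)\ge c_\alpha\sqrt T/n-3/\sqrt n$ with probability at least $1/2$. On the other hand, $\E\, G_S(Y_T)^2\le1/n$ for any $Y_T$ independent of $S$. So the range $T=o(n)$ in Theorem~\ref{th:couple} cannot be extended to large multiples of $n$.

\section{Conclusion}

For any non-degenerate stable noise, the dependence between the data and the trajectory can be paid for by the gradient variance observed during the run. This removes the exponential factor, the factor $\log n$ and the fractal regularity assumption from the bound of \cite{DV}, and gives a sharp rate on a larger class of losses. We have not tracked numerical constants. Mini-batch sampling and state-dependent noise are not covered, and would be natural next steps.

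\appendix

\bigskip
\noindent Appendix~\ref{app:back} lists the standard facts that we use. Appendix~\ref{app:proofs} contains three lemmas, followed by the proofs in the order of the statements.

\section{Technical Background}\label{app:back}

\begin{enumerate}[label=(F\arabic*)]
\item Let $X_1,\dots,X_m$ be i.i.d.\ in a subset of $\R^d$ of diameter at most $2L$, and let $F:=\|\frac1m\sum_iX_i-\E X_1\|$. Then $\E F^2=\E\|X_1-\E X_1\|^2/m\le2L^2/m$. Changing one $X_i$ changes $F$ by at most $2L/m$, so McDiarmid's inequality gives
\[
\Pb\big(F>L\sqrt{2/m}\,(1+\sqrt x)\big)\le e^{-x}\quad(x>0),\qquad \|F\|_{L^p}\le CL\sqrt{p/m}\quad(p\ge2).
\]
The tail bound also holds for a time average of such variables built from one sample, since the bounds on the mean and on the differences are preserved.

\item For a finite list of vectors, the expectation of a convex function of the sum of $m$ draws without replacement is at most its value for draws with replacement (\cite[Th.~4]{Hoeffding}; see \cite{GN} for vectors). The moments in (F1) therefore dominate those for sampling without replacement.

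\item For independent centered real variables and $p\ge2$, we have $\|\sum_jX_j\|_{L^p}\le2\sqrt p\,(\sum_j\|X_j\|_{L^p}^2)^{1/2}$. This follows from symmetrization and the inequalities of Khintchine and Minkowski.

\item If $\bar z$ is the mean of $n$ independent uniform signs, then $\Pb(|\bar z|\ge c\sqrt{u/n})\ge ce^{-u}$ for $1\le u\le n$ \cite{MS}.
\end{enumerate}

Covering numbers of c\`adl\`ag trajectories are measurable. Indeed, covering sets may be taken closed, so only countably many times matter, and by compactness $N_\delta$ is the supremum of its values over finite sets of such times.

\section{Postponed Proofs}\label{app:proofs}

Under Assumption~\ref{as:smooth}, dominated convergence gives $\nabla\risk=\E\nabla\ell(\cdot,z)$. Hence $G_S$ is $2L$-Lipschitz and $2M$-smooth.

\subsection{Technical Lemmas}

\begin{lemma}[Replays stay close]\label{lem:replay}
Fix any transcript and two $M$-Lipschitz drifts $b,b'$. Let $\Delta:=X^{b'}-X^b$ and $e_k:=\int_{kh}^{(k+1)h}\|(b'-b)(X^b_t)\|\,dt$. Then
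\begin{gather*}
\|\Delta_{kh}\|\le2\sum_{j<k}2^{-(k-1-j)}e_j,\qquad \sup_{t\le T}\|\Delta_t\|\le6\max_{k<K}e_k,\\
\sum_{k<K}\|\Delta_{kh}\|^2\le16h\int_0^T\|(b'-b)(X^b_t)\|^2dt .
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{eq:replay},
\[
\Delta_{kh+t}=\Pi_{k,t}\Delta_{kh}+\int_{kh}^{kh+t}\big(b'(X^{b'}_u)-b(X^b_u)\big)du .
\]
Let $a$ be the supremum over $t\le h$ of the norm of the integral. Since $\|\Pi_{k,t}\|\le1$, we have $\|\Delta_{kh+t}\|\le\|\Delta_{kh}\|+a$, and so $a\le Mh(\|\Delta_{kh}\|+a)+e_k$. As $Mh\le1/8$, this gives $a\le(\|\Delta_{kh}\|+8e_k)/7$. Since $\|\Pi_{k,h}\|\le1/4$,
\[
\|\Delta_{(k+1)h}\|\le\tfrac14\|\Delta_{kh}\|+a\le\tfrac12\|\Delta_{kh}\|+2e_k .
\]
Iterating from $\Delta_0=0$ proves the first bound. The second follows because $4+12/7\le6$. By Young's convolution inequality, $\sum_k\|\Delta_{kh}\|^2\le16\sum_ke_k^2$, and Cauchy--Schwarz gives the third.
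\end{proof}

We write $\tL:=\max(-1,\min(1,\Lambda))$.

\begin{lemma}[Clipped likelihood ratios]\label{lem:clip}
With $\beta:=C_\alpha/s^2$, we have for all $u\in\R^d$
\[
\E\tL(u)^2\le\beta\|u\|^2,\qquad \E\tL(u)\le2\beta\|u\|^2,\qquad \E e^{\tL(u)}\le1+3\beta\|u\|^2 .
\]
\end{lemma}

\begin{proof}
The first bound is Theorem~\ref{th:steer}(ii) with $p=2$. Let $E:=\{|\Lambda(u)|\le1\}$. Conditionally on $\ecal$, the change of variable $\xi\mapsto\xi+Bu$ shows that
\[
\E\big[e^{-\Lambda(u)}\one_E\big]=\Pb(|\Lambda(-u)|\le1)\ge1-\beta\|u\|^2 .
\]
Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\E[\Lambda(u)\one_E]\le\beta\|u\|^2+\E[\Lambda(u)^2\one_E]$. Adding $\Pb(E^c)$ to both sides yields $\E\tL(u)\le\beta\|u\|^2+\E\tL(u)^2$, and the second bound follows. The same numerical inequality then gives the third.
\end{proof}

\begin{lemma}[Covering numbers]\label{lem:cover}
Let $\xcal$ be the range on $[0,T]$ of the sum of $L^\alpha$ and a possibly random $\Gamma$-Lipschitz path. Then $\E N_\delta(\xcal)\le2+2T(4\kappa/\delta)^\alpha+4T\Gamma/\delta$.
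\end{lemma}

\begin{proof}
Let $t_*:=\min\big((\delta/(4\kappa))^\alpha,\delta/(2\Gamma)\big)$, $\tau_0:=0$ and
\[
\tau_{i+1}:=\min\big(\tau_i+t_*,\ \inf\{t>\tau_i:\|L^\alpha_t-L^\alpha_{\tau_i}\|>\delta/4\}\big).
\]
The piece of trajectory over $[\tau_i,\tau_{i+1})$ has diameter at most $\delta$. The increments $\tau_{i+1}-\tau_i$ are i.i.d.\ and at most $t_*$. By self-similarity, they equal $t_*$ with probability at least $1/2$. Wald's identity for $N:=\min\{i:\tau_i>T\}$ gives $(t_*/2)\,\E N\le T+t_*$, and $N_\delta(\xcal)\le N$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:steer}}

\paragraph{Step 1: two product densities.} Let $f$ be either the standard Gaussian density on $\R^m$, or the product density proportional to $\prod_je^{-\xi_j-1/\xi_j}$ on $(0,\infty)^m$. We claim that, for $\xi\sim f$, $a\in\R^m$ and $p\ge2$,
\begin{equation}\label{eq:shift}
\Big\|\min\Big(1,\Big|\log\frac{f(\xi)}{f(\xi+a)}\Big|\Big)\Big\|_{L^p}\le Cp^{5/2}\|a\| .
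\end{equation}
In the Gaussian case the logarithm is $\langle\xi,a\rangle+\|a\|^2/2$. The minimum is then at most $|\langle\xi,a\rangle|+\|a\|$, and \eqref{eq:shift} follows.

In the second case, if $|a_j|\le\xi_j/2$ for all $j$, the logarithm equals
\[
\sum_j(1-\xi_j^{-2})a_j+\sum_j\frac{a_j^2}{\xi_j^2(\xi_j+a_j)} .
\]
Otherwise $4\sum_ja_j^2\xi_j^{-2}>1$. Using $\min(1,x)\le\sqrt x$, the minimum in \eqref{eq:shift} is in all cases at most
\[
\Big|\sum_j(1-\xi_j^{-2})a_j\Big|+\Big(2\sum_ja_j^2\xi_j^{-3}\Big)^{1/2}+2\Big(\sum_ja_j^2\xi_j^{-2}\Big)^{1/2}.
\]
The variables $1-\xi_j^{-2}$ are centered, because $e^{-x-1/x}$ vanishes at $0$ and at $\infty$. Also $\|\xi_j^{-1}\|_{L^q}\le Cq$ for $q\ge1$. Applying (F3) to the first term and Minkowski's inequality to the others proves \eqref{eq:shift}.

By conditioning on $\ecal$, property (ii) now follows once we show, for unit vectors $u$, that
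\begin{equation}\label{eq:B}
(\E\|Bu\|^p)^{1/p}\le C_\alpha\,p^{2/\alpha}/s .
\end{equation}

\paragraph{Step 2: case (c).} Let $\Sigma:=\mathrm{Cov}(L_1^\alpha)$. Put $B:=(h\Sigma)^{-1/2}$, $\xi:=BL^\alpha_h$ and $A_t:=(t/h)B^{-1}$. Then $\xi$ is standard Gaussian and independent of the bridge $L^\circ$. We have $\Pi_t=(1-t/h)I_d$ and $\|B\|\le1/s$, as required.

\paragraph{Step 3: marked jumps in cases (a) and (b).} Take a Poisson process of points $(t,r,\theta)$ with intensity $c_0\,dt\,\alpha r^{-1-\alpha}dr\,\nu(d\theta)$. Give each point an independent mark $\xi'$, and associate with it the jump $r\theta\xi'$ at time $t$.

In case (a), $\xi'$ is a scalar with density proportional to $e^{-x-1/x}$ on $(0,\infty)$, and $c_0:=1/\E(\xi')^\alpha$. The jumps longer than $x$ with direction in $d\theta$ then have rate $c_0\E(x/\xi')^{-\alpha}\nu(d\theta)=x^{-\alpha}\nu(d\theta)$.

In case (b), we let $\theta$ be the matrix $I_d$, let $\nu$ be a mass $\lambda$ at this matrix, and take $\xi'\sim\mathcal N(0,I_d)$. We choose $c_0$ so that $c_0\int_0^\infty(1-e^{-r^2\|x\|^2/2})\alpha r^{-1-\alpha}dr=\|x\|^\alpha$.

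In both cases $c_0$ depends only on $\alpha$, the matrix $\theta\theta^\top$ is an orthogonal projection, and $\int\theta\theta^\top d\nu\succeq\lambda I_d$. The jumps have the L\'evy measure of $L^\alpha$. By the L\'evy--It\^o decomposition, we realize $L^\alpha$ as the almost sure limit, along a sequence $\varepsilon\to0$, of the sum of the jumps longer than $\varepsilon$ plus a deterministic linear function of time.

\paragraph{Step 4: the control.} For $t<h$, let $\omega(t):=h/(h-t)$. Select the points with
\[
r\ge r(t):=(c_0\lambda h)^{1/\alpha}\omega(t)^{-2/\alpha}.
\]
They are locally finite on $[0,h)$. List them as $(t_j,r_j,\theta_j)_{j\ge1}$ in order of time, and put $P_0:=I_d$ and $P_j:=(I_d-\theta_j\theta_j^\top)P_{j-1}$. Let $j(t)$ be the number of selected points up to time $t$. For a unit vector $u$, define
\[
q_j:=\|\theta_j^\top P_{j-1}u\|^2=\|P_{j-1}u\|^2-\|P_ju\|^2,\qquad\varphi(t):=\E\|P_{j(t)}u\|^2 .
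\]
The selected pairs $(t,\theta)$ have intensity $c_0r(t)^{-\alpha}dt\,\nu(d\theta)$. The compensation formula therefore gives $\varphi'\le-c_0\lambda r(t)^{-\alpha}\varphi=-\omega'\varphi$, so that
\begin{equation}\label{eq:decay}
\varphi(t)\le e^{1-\omega(t)} .
\end{equation}
Summing over a basis shows that the Frobenius norm of $P_{j(t)}$, which is non-increasing, tends to $0$ almost surely as $t\to h$. Hence $j_*:=\min\{j:\|P_j\|\le1/4\}$ is finite.

Let $\xi$ be the concatenation of the marks of the first $j_*$ selected points. For $j\le j_*$, let the $j$-th column block of $A_t$ be $r_j\theta_j\one\{t_j\le t\}$, and let the $j$-th row block of $B$ be $r_j^{-1}\theta_j^\top P_{j-1}$. Put $L^\circ:=L^\alpha-A\xi$.

The selection, $j_*$, $A$ and $B$ do not depend on any mark. By Step 3, $L^\circ$ is a function of the unmarked points and of the remaining marks. So, given $\ecal$, the vector $\xi$ has one of the two densities of Step 1. By telescoping, $I_d-A_tB=P_{\min(j(t),j_*)}$, which proves (i).

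\paragraph{Step 5: the cost.} We have $\|Bu\|^2=\sum_{j\le j_*}q_jr_j^{-2}$ and $\sum_jq_j\le1$. With $\iota:=2p/\alpha$, Jensen's inequality gives
\[
\|Bu\|^p\le\sum_jq_jr_j^{-p}\le(c_0\lambda h)^{-p/\alpha}\sum_jq_j\,\omega(t_j)^{\iota}.
\]
By telescoping and \eqref{eq:decay}, $\E\sum_jq_j\one\{\omega(t_j)>x\}\le e^{1-x}$ for all $x>0$. Therefore
\[
\E\sum_jq_j\,\omega(t_j)^\iota\le\int_0^\infty\iota x^{\iota-1}e^{1-x}dx\le e\,\iota^\iota ,
\]
which proves \eqref{eq:B}. \qed

\subsection{Proof of Theorem~\ref{th:info}}

Let $J$ be a uniform subset of $\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$. Let $\hat J$ be $J$ or $J^c$ with equal probability, so that $|\hat J|\ge n/3$. The symbols $\E_J$ and $\E_{\hat J}$ denote averages over these sets only, and $S_J$ is the subsample indexed by $J$. Define
\[
\Phi:=\E_J\big[\rho_{S_J}(\Xi)\,\rho_{S_{J^c}}(\Xi)\big]\big/\rho_S(\Xi)^2 .
\]

\paragraph{Step 1: the two halves are independent.} For a fixed transcript, $\rho_{S_J}$ depends only on $S_J$. Hence $\E_S[\rho_{S_J}\rho_{S_{J^c}}]=\pi\pi'$ pointwise, where $\pi'$ is the probability density defined like $\pi$ with $\lceil n/2\rceil$ examples. In particular, $\Phi=0$ almost surely on $\{\pi=0\}$. Moreover,
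\[
\E\Big[\frac{\Phi\rho_S}{\pi}\one\{\pi>0\}\Big]\le\int_{\{\pi>0\}}\frac{\E_S\E_J[\rho_{S_J}\rho_{S_{J^c}}]}{\pi}\,d\mf\le\int\pi'\,d\mf=1 .
\]
By Markov's inequality, with probability at least $1-\zeta$,
\begin{equation}\label{eq:half}
\Phi\,\rho_S\le\pi/\zeta .
\end{equation}
It remains to bound $\Phi$ from below.

For an index set $I$, put $u_k^I:=W_{kh}-X^{b_{S_I}}_{kh}$ and $\Lambda_k^I:=\Lambda_k(u_k^I)$, where $\Lambda_k$ is built from $(\ecal_k,\xi_k)$. By \eqref{eq:density},
\[
\rho_{S_I}/\rho_S=\exp\Big(-\sum_{k<K}\Lambda^I_k\Big).
\]
The vector $u^I_k$ is measurable with respect to $\fcal_k:=\sigma(S,Z_0,(\ecal_j,\xi_j)_{j<k})$, and $(\ecal_k,\xi_k)$ is independent of $\fcal_k$.

Apply Lemma~\ref{lem:replay} with $b=b_S$ and $b'=b_{S_{\hat J}}$. The path $X^b=W$ does not depend on $\hat J$. So (F1), (F2) and Minkowski's inequality give, for every realization of the run and every $p\ge2$,
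\begin{equation}\label{eq:u}
\sum_{k<K}\E_{\hat J}\|u_k^{\hat J}\|^2\le\frac{48h}n\int_0^Tv_S(W_t)\,dt=48s^2\vcal,\qquad
\big(\E_{\hat J}\|u_k^{\hat J}\|^p\big)^{1/p}\le CLh\sqrt{p/n}.
\end{equation}

\paragraph{Step 2: the clipped ratios.} Let $\bar\Lambda_k:=\E_{\hat J}\tL_k^{\hat J}$. By Jensen's inequality and Lemma~\ref{lem:clip},
\[
\E\big[e^{\bar\Lambda_k}\mid\fcal_k\big]\le1+3\beta\,\E_{\hat J}\|u_k^{\hat J}\|^2\le\exp\big(3\beta\,\E_{\hat J}\|u_k^{\hat J}\|^2\big).
\]
Thus $\exp\sum_{k<K}(\bar\Lambda_k-3\beta\E_{\hat J}\|u_k^{\hat J}\|^2)$ has expectation at most $1$. By Markov's inequality and \eqref{eq:u}, with probability at least $1-\zeta$,
\begin{equation}\label{eq:clipped}
\sum_{k<K}\bar\Lambda_k\le\Upsilon:=C_\alpha\vcal+\log(1/\zeta).
\end{equation}

\paragraph{Step 3: few splits need clipping.} Call $J$ \emph{bad} if $\max(\Lambda^J_k,\Lambda^{J^c}_k)>1$ for some $k$, and let $\vartheta$ be the proportion of bad sets. Take $p:=\log(8K^2/\zeta)$, so that $2\le p\le3\log(2K/\zeta)$. Theorem~\ref{th:steer}(ii), applied conditionally on $\fcal_k$, together with \eqref{eq:u} and \eqref{eq:burn}, gives
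\[
\E\vartheta\le2K\Big(C_\alpha\,p^{3+2/\alpha}\frac{Lh}{s\sqrt n}\Big)^p\le2Ke^{-p}=\frac\zeta{4K}.
\]
So $\vartheta\le1/(4K)$ with probability at least $1-\zeta$.

\paragraph{Step 4: conclusion.} Work on the intersection of the three events. Let $\Sigma(J):=\sum_k(\tL_k^J+\tL_k^{J^c})$. Then $|\Sigma(J)|\le2K$, and $\E_J\Sigma(J)\le2\Upsilon$ by \eqref{eq:clipped}. Consequently
\[
\E_J\big[\Sigma(J)\one\{J\text{ not bad}\}\big]\le2\Upsilon+2K\vartheta\le2\Upsilon+\tfrac12 .
\]
If $J$ is not bad, clipping can only increase its terms, so $\rho_{S_J}\rho_{S_{J^c}}/\rho_S^2\ge e^{-\Sigma(J)}$. Jensen's inequality over these sets, whose proportion is at least $3/4$, yields
\[
-\log\Phi\le\log\tfrac43+\tfrac43\big(2\Upsilon+\tfrac12\big)\le1+\tfrac83\Upsilon .
\]
Combining this with \eqref{eq:half} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:main}}

Let $\Qb:=\mu_z^{\otimes n}\otimes(\pi\,\mf)$, under which $S$ and $\Xi$ are independent. Write $X:=X^{b_S}$ and $Y:=X^{-\nabla\risk}$, with ranges $\xcal$ and $\ycal$ on $[0,T]$. Fix $x\ge1$. In Steps 1 and 2 we work under $\Qb$, conditionally on $\Xi$. The path $Y$ is then deterministic and $S$ is an i.i.d.\ sample.

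\paragraph{Step 1: the geometric term.} Apply (F1) to the average of $\|\nabla G_S(Y_t)\|$ over each block, and take a union bound. By Lemma~\ref{lem:replay} with $b=-\nabla\risk$ and $b'=b_S$, with probability at least $1-e^{-x}/2$,
\begin{equation}\label{eq:geo}
\sup_{t\le T}\|X_t-Y_t\|\le\epsilon:=6Lh\sqrt{2/n}\,\big(1+\sqrt{x+\log(2K)}\big).
\end{equation}

\paragraph{Step 2: chaining.} Let $\delta_j:=2^{-j}\sigma/L$, and let $j_0$ be the first $j\ge0$ with $\delta_j\le\epsilon$. For $j\le j_0$, choose a set $\mathcal N_j\subseteq\ycal$ of at most $n_j:=N_{\delta_j+2\epsilon}(\ycal)$ points such that every point of $\ycal$ is within $\delta_j+2\epsilon$ of $\mathcal N_j$. For $1\le j\le j_0$, give each $w\in\mathcal N_j$ a parent $w^-\in\mathcal N_{j-1}$ with
\[
\|w-w^-\|\le\delta_{j-1}+2\epsilon\le6\delta_j .
\]

As $z$ varies, $\ell(w,z)-\ell(w^-,z)$ stays in an interval of length $2L\|w-w^-\|$. By Hoeffding's lemma, $G_S(w)-G_S(w^-)$ is sub-Gaussian with parameter $6L\delta_j/\sqrt n$. By Assumption~\ref{as:sg}, $G_S(w)$ is sub-Gaussian with parameter $L\delta_0/\sqrt n$ for $w\in\mathcal N_0$. So, outside an event of probability $\sum_{j\ge0}2e^{-x-j-2}\le e^{-x}/2$, every variable of every level $j$ is at most
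\[
6L\delta_j\sqrt{2(\log n_j+x+j+2)/n}
\]
in absolute value.

On the event \eqref{eq:geo}, we have $n_j\le N_{\delta_j}(\xcal)$, and every point of $\xcal$ is within $4\epsilon$ of $\mathcal N_{j_0}$. Also $L\sum_j\delta_j\sqrt{\log N_{\delta_j}(\xcal)}\le2\dcal(\xcal)$. Summing along the chain of parents, and using that $G_S$ is $2L$-Lipschitz, we obtain
\begin{equation}\label{eq:underQ}
\sup_{t\le T}|G_S(X_t)|\le\frac C{\sqrt n}\Big(\dcal(\xcal)+(\sigma+L^2h)\sqrt{x+\log(2K)}\Big).
\end{equation}
Let $E_x$ be the set of pairs $(S,\Xi)$ for which \eqref{eq:underQ} fails. We have shown that $\Qb(E_x)\le e^{-x}$.

\paragraph{Step 3: change of measure.} Under the true law $\Pb$, we have $X=W$. For every integer $j\ge1$,
\[
\Pb\big(E_{2j}\cap\{\rho_S\le e^j\pi\}\big)\le e^j\,\Qb(E_{2j})\le e^{-j}.
\]
The sum of these probabilities over $j\ge1+\log(1/\zeta)$ is at most $\zeta$. Outside their union, and on the event of Theorem~\ref{th:info}, inequality \eqref{eq:underQ} holds with $x=2\lceil C_\alpha\vcal+4\log(1/\zeta)+1\rceil$. This is the claimed bound. \qed

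\subsection{Proof of Corollary~\ref{cor:rate}}

With $\delta_j=2^{-j}\sigma/L$, Lemma~\ref{lem:cover} gives $\E N_{\delta_j}(\wcal)\le4^jH$. By Markov's inequality and a union bound, with probability at least $1-\zeta$ we have $N_{\delta_j}(\wcal)\le2\cdot8^jH/\zeta$ for all $j\ge0$. On this event,
\[
\dcal(\wcal)\le L\sum_{j\ge1}\delta_j\sqrt{\log N_{\delta_j}(\wcal)}\le C\sigma\sqrt{\log(H/\zeta)} .
\]
Insert this bound and $\vcal\le2L^2hT/(ns^2)$ into Theorem~\ref{th:main}. \qed

\subsection{Proof of Theorem~\ref{th:couple}}

Let $\rho_*:=\rho_{-\nabla\risk}$ and $\Qb_*:=\mu_z^{\otimes n}\otimes(\rho_*\mf)$, and keep the notations $X=X^{b_S}$ and $Y=X^{-\nabla\risk}$. Under $\Qb_*$, the process $Y$ follows the expected dynamics and is independent of $S$. Its noise variables are $\xi_k:=y_k-B_kY_{kh}$. Define $\fcal_k$ and $\Lambda_k(\cdot)$ from these variables. Then
\[
\rho_S/\rho_*=\exp\Big(-\sum_{k<K}\Lambda_k(u_k)\Big),\qquad u_k:=Y_{kh}-X_{kh},
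\]
and $u_k$ is $\fcal_k$-measurable. Lemma~\ref{lem:replay} and (F1) give
\[
a:=\beta\sum_{k<K}\E_{\Qb_*}\|u_k\|^2\le32\beta L^2hT/n .
\]
We split $\sum_k\tL_k(u_k)$ into its compensator and a martingale, and apply Lemma~\ref{lem:clip}. The total variation distance satisfies
\[
\mathrm{TV}(\Pb,\Qb_*)=\E_{\Qb_*}\Big(1-\frac{\rho_S}{\rho_*}\Big)_+
\le\sum_k\Qb_*\big(\Lambda_k(u_k)>1\big)+\E_{\Qb_*}\Big(\sum_k\tL_k(u_k)\Big)_+\le a+2a+\sqrt a .
\]
Being at most $1$, it is at most $4\sqrt a\le C_\alpha(L/s)\sqrt{hT/n}$.

Given $S$, couple $\Xi\sim\rho_S\mf$ and $\Xi'\sim\rho_*\mf$ maximally. Compute $W$ from $(S,\Xi)$, and compute $X$ and $Y$ from $(S,\Xi')$. The pair $(S,\Xi')$ has law $\Qb_*$, and $W=X$ except with probability $\mathrm{TV}(\Pb,\Qb_*)$.

The argument for \eqref{eq:geo} used only the independence of the sample and the transcript. It shows that $\sup_t\|X_t-Y_t\|\le\epsilon:=CLh\sqrt{\log(2K/\zeta)/n}$ with probability at least $1-\zeta$. Next, apply (F1) on a $\delta$-net of $\ycal$. With probability at least $1-\zeta$,
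\[
\sup_{w\in\ycal}\|\nabla G_S(w)\|\le2M\delta+L\sqrt{2/n}\,\Big(1+\sqrt{\log(N_\delta(\ycal)/\zeta)}\Big).
\]
On these events, Taylor's formula gives $|G_S(X_t)-G_S(Y_t)|\le\epsilon\|\nabla G_S(Y_t)\|+M\epsilon^2$. Since $Mh\le1/8$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

In the example, one coordinate moves fast and serves as a clock. Each of the others, in turn, records a small bias from the data in its phase and is then dilated, so that later noise cannot erase the record. All the records are read at time $T$.

\paragraph{Construction.} Put $m:=\lfloor T/2\rfloor$, $\Theta:=T/\zeta$ and $\varrho:=\alpha^{-1}\log T$. For $T\ge C_\alpha$, we have $m+2+\varrho\le T-1$. Fix three smooth functions on $\R$:
\begin{itemize}[nosep]
\item $\phi$, with values in $[0,1/4]$, support in $[0,1]$ and $\phi(1/2)=1/4$;
\item $\chi$, non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
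\item $U$, compactly supported, with $U(x)=x^2/2$ on $[-1,1]$.
\end{itemize}
Let $\psi(t):=\chi(t-1)-\chi(t-1-\varrho)$ and $\Psi(t):=\int_{-\infty}^t\psi$. Then $0\le\psi\le1$, the support of $\psi$ lies in $[1,2+\varrho]$, its integral is $\varrho$, and $\Psi(t)\ge\min((t-2)_+,\varrho)$.

Let $z$ be uniform on $\{-1,1\}^m$, with coordinates $z^{(k)}$, and write $w=(y,x_1,\dots,x_m)$. For parameters $R,\Gamma_0\ge1$ to be chosen, define
\begin{align*}
g_k(t,x_k)&:=\phi(t-k)\cos x_k+\chi(t-T+1)\,m^{-1/2}\cos(e^{-\varrho}x_k),\\
F(t,x,z)&:=\sum_{k=1}^m\Big(z^{(k)}g_k(t,x_k)+\psi(t-k)R^2U(x_k/R)\Big),\\
\ell(w,z)&:=-\Gamma_0y-F(y/\Gamma_0,x,z).
\end{align*}
Start from $y=0$ and independent $x_k(0)$, uniform on $[0,2\pi]$. If $\bar z_k$ is the sample mean of $z^{(k)}$, then
\[
G_S(w)=\sum_k\bar z_k\,g_k(y/\Gamma_0,x_k).
\]
Since $\sum_kg_k^2\le1$, Assumption~\ref{as:sg} holds with $\sigma=1$.

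We first study the system with an exact clock and no truncation. Writing $L^{(k)}$ for the noise on $x_k$, let $\tilde x_k(0)=x_k(0)$ and
\[
d\tilde x_k=\big(\bar z_k\,\partial_xg_k(t,\tilde x_k)+\psi(t-k)\tilde x_k\big)dt+dL^{(k)}_t,\qquad \widetilde G_t:=\sum_k\bar z_k\,g_k(t,\tilde x_k(t)).
\]
The pairs $(\bar z_k,\tilde x_k)$ are independent over $k$.

\paragraph{Step 1: the term $\sqrt T/n$.} Condition on $S$. The variable $x_k(0)+L^{(k)}_t$ is uniform modulo $2\pi$. It equals $\tilde x_k(t)$ for $t\le k$, and is within $1/4$ of it for $t\le k+1$. Hence $\E\cos\tilde x_k(k)=0$, and $\E\sin^2\tilde x_k(t)\ge1/4$ on $[k,k+1]$. On that interval, Dynkin's formula reads
\[
\frac d{dt}\E\cos\tilde x_k=-\E\cos\tilde x_k+\bar z_k\,\phi(t-k)\,\E\sin^2\tilde x_k .
\]
It follows that $\bar z_k\,\E[\cos\tilde x_k(k+1)\mid S]\ge c\bar z_k^2$.

Variation of constants on $[k+1,T]$ gives
\[
\big|e^{-\varrho}\tilde x_k(T)-\tilde x_k(k+1)-\eta_k\big|\le\frac{|\bar z_k|}{\sqrt m},\qquad\eta_k:=\int_{k+1}^Te^{-\Psi(t-k)}dL^{(k)}_t .
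\]
The variable $\eta_k$ is symmetric and independent of $(S,\tilde x_k(k+1))$. Since $Te^{-\alpha\varrho}=1$,
\[
\E\cos\eta_k=\exp\Big(-\int_{k+1}^Te^{-\alpha\Psi(t-k)}dt\Big)\ge e^{-2-1/\alpha}.
\]
As $\E\bar z_k^2=1/n$, we obtain $\E[\bar z_k\cos(e^{-\varrho}\tilde x_k(T))]\ge(c_\alpha-m^{-1/2})/n$. For $T\ge C_\alpha$, this gives $\E\widetilde G_T\ge c_\alpha\sqrt T/n$. By independence, $\mathrm{Var}(\widetilde G_T)\le1/n$. Chebyshev's inequality yields
\begin{equation}\label{eq:low1}
\Pb\big(\widetilde G_T\ge c_\alpha\sqrt T/n-2/\sqrt n\big)\ge\tfrac34\ge\tfrac32\zeta .
\end{equation}

\paragraph{Step 2: the term $\sqrt{\log(\Theta)/n}$.} The variables $\widetilde G_{k+1/2}=\frac14\bar z_k\cos\tilde x_k(k+\frac12)$ are independent over $k$. Given $S$, the cosine is at least $1/4$ in absolute value with probability at least $2/3$. By (F4) with $u=\frac12\log\Theta$, each $|\widetilde G_{k+1/2}|$ exceeds $c\sqrt{\log(\Theta)/n}$ with probability at least $c\,\Theta^{-1/2}$. For $T\ge C$, therefore,
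\begin{equation}\label{eq:low2}
\Pb\Big(\max_k|\widetilde G_{k+1/2}|\ge c\sqrt{\log(\Theta)/n}\Big)\ge1-e^{-c\sqrt{T\zeta}}\ge1-e^{-4\sqrt\zeta}\ge\tfrac32\zeta .
\end{equation}
Use \eqref{eq:low1} if $\sqrt T/n\ge C_\alpha\sqrt{\log(\Theta)/n}$, and \eqref{eq:low2} otherwise. In both cases, $\sup_{t\le T}|\widetilde G_t|$ satisfies the claimed lower bound with probability at least $3\zeta/2$.

\paragraph{Step 3: the true clock.} In this step no constant depends on $\Gamma_0$. L\'evy's maximal inequality gives $\Pb(\sup_{t\le T}|L^{(k)}_t|>u)\le C_\alpha Tu^{-\alpha}$. Together with Markov's inequality, it provides an event $E$ of probability at least $1-\zeta/2$ on which all $d$ noise coordinates are bounded by $\Theta^{C_\alpha}$ up to time $T$, and $\sum_k|\bar z_k|\le4\Theta/\sqrt n$.

On $E$, Gr\"onwall's lemma bounds all the $|\tilde x_k(t)|$ by a deterministic number $\Theta^{C_\alpha}$, which we take as $R$. Then, on $E$, the process $\tilde x$ has drift $\nabla_xF(t,\tilde x,\bar z)$. With this $R$, the gradient and the Hessian of $F$ in $(t,x)$ are bounded by $\Theta^{C_\alpha}$, uniformly over $z\in[-1,1]^m$.

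The true coordinate $y$ has drift $\Gamma_0+\Gamma_0^{-1}\partial_tF$. Hence $|y_t/\Gamma_0-t|\le\Theta^{C_\alpha}/\Gamma_0$ on $E$. The drift of $x_k$ therefore differs from $\partial_{x_k}F(t,x,\bar z)$ by at most $\Theta^{C_\alpha}/\Gamma_0$. The latter function depends on $x$ only through $x_k$, with Lipschitz constant at most
\[
\phi(t-k)+C\psi(t-k)+\one\{t\ge T-1\}.
\]
This has integral at most $2+C\varrho$ over $[0,T]$, so Gr\"onwall's lemma gives $|x_k(t)-\tilde x_k(t)|\le\Theta^{C_\alpha}/\Gamma_0$. Each $g_k$ is $C$-Lipschitz. Thus, on $E$,
\[
\sup_{t\le T}|G_S(W_t)-\widetilde G_t|\le\frac{\Theta^{C_\alpha}}{\Gamma_0\sqrt n}.
\]
Choose $\Gamma_0$ to be a large enough power of $\Theta$, with exponent depending only on $\alpha$. This error is then at most $1/\sqrt n$ and at most half of the lower bound from Step 2. The claimed inequality follows, with probability at least $3\zeta/2-\zeta/2=\zeta$.

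It remains to check Assumption~\ref{as:smooth}. The Hessian of $F$ in $x$ is diagonal, with entries bounded by $C$. The part of $\nabla_xF$ that depends on $z$ has norm at most $1$. Each derivative of $F(y/\Gamma_0,x,z)$ in $y$ carries a factor $1/\Gamma_0$. After enlarging the exponent of $\Gamma_0$, these derivatives contribute at most $1$ to the norms of the gradient and the Hessian. Hence $L,M\le C$ and $\|\nabla\ell\|\le2\Gamma_0\le\Theta^{C_\alpha}$. \qed

\end{document}
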